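# On optimality in distribution of Follow the Leader strategy in the stochastic setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $K$ experts generates binary losses i.i.d., Follow the Leader (FL) is known to have the smallest expected loss among permutation invariant strategies. We ask whether a learner who follows one expert per trial, and who cares about risk, should play differently. We show that FL can be coupled with any permutation invariant strategy so that FL errs only in trials in which the other strategy errs too. Moreover, the realized regret of FL is the smallest in the increasing convex order, so FL is exactly minimax for all nondecreasing convex functions of the regret at once. Both results extend to rankings and to a class of dependent experts. We also determine the best regret bound that can hold at all times with probability $1-\delta$. To first order it is $\log(1/\delta)/\lambda^*$, for an explicit $\lambda^*$ which in general depends on more than the two best experts. Unlike optimality in expectation, the coupling property fails for Gaussian losses, and for every exponential family of nonnegative losses with more than two values.

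*Keywords:* Prediction with expert advice, Follow the Leader, Stochastic dominance, Majorization, High-probability regret

## 1. Introduction

In prediction with expert advice [2], a learner repeatedly picks one of $K$ experts and incurs the loss of that expert. Kotłowski [1] solved this game for independent experts with i.i.d. binary losses. He proved that *Follow the Leader* (FL), which picks an expert with the least cumulative loss, has the smallest expected loss among all strategies that ignore the names of the experts. This holds in every trial and for every choice of the distributions. It makes FL minimax for the expected regret, the pseudo-regret and the excess risk, and it carries over to all one-dimensional exponential families.

These three measures are expectations of quantities linear in the learner's losses, so they can be optimized one trial at a time. In this paper we ask whether FL is also optimal *in distribution*. Could another strategy, perhaps at some cost on average, make a large loss, a long run of mistakes, or a large regret less likely?

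The question does not split into trials, because today's loss is part of tomorrow's data. When the leader errs, the learner pays, and it also becomes less sure which expert is the best. Following a trailing expert is a hedge against this: if that expert errs, the identity of the best one becomes clearer. We will see that for Gaussian or Poisson losses this hedge does lower the probability of some bad events.

Our main result is that for binary losses it never does. The *whole sequence* of losses of FL is stochastically smaller than that of any permutation invariant strategy. The same theorem shows that FL minimizes the expectation of every nondecreasing convex function of the realized regret, and convexity cannot be dropped. We then compute the optimal tail exponent of the regret. For two experts it is the difference of their log-odds, while with more experts it can be strictly smaller.

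Optimality in expectation was also obtained by Hartline, Johnsen and Li [3], and its single-decision form goes back to the theory of selection procedures [4,5]. The closest distributional results we know concern Feldman's bandit [6]. Nouiehed and Ross [7] conjectured that myopic play stochastically maximizes the total number of wins there, and Chen, Lin and Zhang [8] proved this for two arms. Their argument interchanges two consecutive trials, so it requires a criterion that depends only on the total. We borrow it for one result on two experts (Theorem 9). Our main proof uses majorization instead, in the spirit of the optimality proofs for joining the shortest queue [9,10].

High-probability bounds for stochastic experts are known, for instance for Hedge [12], but we know of none with the optimal constant. Risk-averse online learning has been studied at the level of rates [13]. For bandits there is a trade-off between the expectation and the tail of the pseudo-regret [14]. Our results show that for binary experts there is no trade-off between the mean of the realized regret and any of its convex tail measures.

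Section 2 sets up the problem. Section 3 contains the main theorem, and Section 4 the tail exponent. Section 5 treats exponential families, and Section 6 dependent experts and rankings. Section 7 states what remains open.

## 2. Problem setting

### 2.1. Realized losses and realized regret

Let $\boldsymbol P=(P_1,\dots,P_K)$ with $K\ge2$. The losses $\ell_{t,k}\sim P_k$ are independent over trials $t$ and experts $k$. We write $\boldsymbol\ell_t$ for the loss vector, $\boldsymbol\ell^t=(\boldsymbol\ell_1,\dots,\boldsymbol\ell_t)$, and $\boldsymbol L_t=\sum_{s\le t}\boldsymbol\ell_s$.

A strategy $\omega$ chooses an expert $I_t$ as a function of $\boldsymbol\ell^{t-1}$ and a random seed independent of the losses. Its *realized loss* and *realized regret* are
$$z_t=\ell_{t,I_t},\qquad R_T=\sum_{t=1}^Tz_t-\min_kL_{T,k}.$$
Thus the weight vector of [1] is read as the distribution of $I_t$, and the learner cannot split a trial among several experts. Table 1 lists the measures we consider.

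**Table 1.** Performance measures.

| Quantity | Measure | Class of functions |
|---|---|---|
| Loss sequence | $\mathbb E\,F(z_1,\dots,z_T)$ | $F$ nondecreasing in each argument |
| Cumulative loss | $\mathbb E\,\varphi(z_1+\dots+z_T)$ | $\varphi$ nondecreasing |
| Regret | $\mathbb E\,\varphi(R_T)$ | $\varphi$ nondecreasing and convex |

### 2.2. Permutation invariance

For $\sigma\in S_K$ let $\sigma(\boldsymbol v)=(v_{\sigma(1)},\dots,v_{\sigma(K)})$. A strategy is *permutation invariant* if the following holds for every $\sigma$ and every fixed loss sequence: the joint law of $(\sigma(I_t))_t$ on the $\sigma$-permuted sequence equals the joint law of $(I_t)_t$ on the original one. This is the notion of [1], applied to all choices jointly. Such a strategy may still be tuned to $T$, to the performance measure, and to the unordered collection $P_1,\dots,P_K$.

Let $\overline{\mathbb P}$ and $\overline{\mathbb E}$ refer to the experiment in which $\sigma$ is drawn uniformly once, and all losses are then generated from $\sigma(\boldsymbol P)$. For a permutation invariant strategy, the joint law of the realized losses and the sorted cumulative losses is the same under every $\sigma(\boldsymbol P)$. Hence it is the same under $\boldsymbol P$ as under $\overline{\mathbb P}$.

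### 2.3. Follow the Leader strategy

A *leader* in trial $t$ is an expert minimizing $L_{t-1,k}$. FL picks a leader uniformly at random, and is permutation invariant. We mark the strategy by a superscript, as in $z_t^{\rm fl}$ and $R_T^\omega$.

## 3. Binary losses

In this section $P_k$ is Bernoulli with mean $\mu_k$.

We first recall some facts on majorization [11]. We write $\boldsymbol x\prec\boldsymbol y$ if the two vectors have equal sums and, for each $n$, the $n$ largest entries of $\boldsymbol x$ sum to at most the $n$ largest entries of $\boldsymbol y$. Given equal sums, this is equivalent to $\sum_k(x_k-c)_+\le\sum_k(y_k-c)_+$ for all $c$. For integer vectors it suffices to check integer $c$.

A function $f$ is *Schur-convex* if $\boldsymbol x\prec\boldsymbol y$ implies $f(\boldsymbol x)\le f(\boldsymbol y)$. Symmetric convex functions are Schur-convex. So are sums of Schur-convex functions, and products of nonnegative ones. With $\boldsymbol e_k$ the standard basis vectors,
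$$x_i\le x_j\quad\Longrightarrow\quad \boldsymbol x+\boldsymbol e_i\prec\boldsymbol x+\boldsymbol e_j.\tag{1}$$
We write $\boldsymbol x^\uparrow$ for $\boldsymbol x$ sorted in nondecreasing order.

A *criterion* is a function $F(z_1,\dots,z_T;\boldsymbol L)$ on $\{0,1\}^T\times\mathbb Z^K$ which is symmetric in $\boldsymbol L$. Let $\partial_tF$ be its value at $z_t=1$ minus its value at $z_t=0$. We call $F$ *regular* if, for every $t$ and all values of the other $z_s$, the function $\partial_tF$ is nonnegative and Schur-convex in $\boldsymbol L$.

**Theorem 1.** *For any $\boldsymbol P$ over binary losses, any regular criterion $F$, and any strategy $\omega$,*
$$\overline{\mathbb E}\,F(z_1^{\rm fl},\dots,z_T^{\rm fl};\boldsymbol L_T)\le\overline{\mathbb E}\,F(z_1^{\omega},\dots,z_T^{\omega};\boldsymbol L_T).$$
*If $\omega$ is permutation invariant, the same inequality holds under $\boldsymbol P$.*

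The proof needs one combinatorial fact. It is a variant of a lemma of Fulkerson and Ryser (see [11, Chapter 5]).

**Lemma 2.** *If $\boldsymbol x,\boldsymbol y\in\mathbb Z^K$, $\boldsymbol x\prec\boldsymbol y$ and $\boldsymbol\ell\in\{0,1\}^K$, then $\boldsymbol x^\uparrow+\boldsymbol\ell\prec\boldsymbol y^\uparrow+\boldsymbol\ell$.*

**Proof.** Assume that $\boldsymbol x$ and $\boldsymbol y$ are sorted, and fix an integer $c$. The set $J=\{k:x_k\ge c\}$ is a final segment of indices, and $x_k+\ell_k\le c$ outside $J$. Therefore
$$\sum_k(x_k+\ell_k-c)_+=\sum_{k\in J}(x_k+\ell_k-c)\le\sum_{k\in J}(y_k+\ell_k-c)\le\sum_k(y_k+\ell_k-c)_+.\qquad\square$$

**Proof of Theorem 1.** Both sides are polynomials in $\mu_1,\dots,\mu_K$, so we may assume $0<\mu_k<1$. Put
$$\theta_k=\log\frac{\mu_k}{1-\mu_k},\qquad\psi(u)=\log(1+e^u),\qquad\Psi(\boldsymbol v)=\sum_k\psi(v_k).$$
A loss sequence has probability $\overline{\mathbb P}(\boldsymbol\ell^T)=h(\boldsymbol L_T)$, where
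$$h(\boldsymbol L)=\frac{e^{-T\Psi(\boldsymbol\theta)}}{K!}\sum_{\sigma\in S_K}e^{\sigma(\boldsymbol\theta)\cdot\boldsymbol L}.\tag{2}$$
The function $h$ is positive, symmetric and convex. We absorb it into the criterion. Writing $z^t=(z_1,\dots,z_t)$, define $V_T=hF$ and
$$V_{t-1}(z^{t-1};\boldsymbol L)=\sum_{\boldsymbol\ell\in\{0,1\}^K}V_t(z^{t-1},\ell_1;\boldsymbol L^\uparrow+\boldsymbol\ell).\tag{3}$$
Each $V_t$ is symmetric in $\boldsymbol L$.

We first claim that $\partial_sV_t$ is Schur-convex in $\boldsymbol L$ for all $s\le t$. For $t=T$ it equals $h\,\partial_sF$, a product of nonnegative Schur-convex functions. For $s\le t-1$, (3) gives
$$\partial_sV_{t-1}(z^{t-1};\boldsymbol L)=\sum_{\boldsymbol\ell}\partial_sV_t(z^{t-1},\ell_1;\boldsymbol L^\uparrow+\boldsymbol\ell).$$
If the claim holds for $t$, each summand is Schur-convex by Lemma 2. The claim follows by backward induction.

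Now fix $t$, $z^{t-1}$ and $\boldsymbol L$, and let
$$Q_k=\sum_{\boldsymbol\ell}V_t(z^{t-1},\ell_k;\boldsymbol L+\boldsymbol\ell).$$
If $k$ minimizes $L_k$, some permutation sorts $\boldsymbol L$ and puts $k$ first. By symmetry, $Q_k=V_{t-1}(z^{t-1};\boldsymbol L)$ for such $k$.

Suppose $L_i\le L_j$. In $Q_j-Q_i$ the terms with $\ell_i=\ell_j$ cancel. Pairing the remaining terms gives
$$Q_j-Q_i=\sum_{\substack{\boldsymbol u\in\{0,1\}^K\\u_i=u_j=0}}\Big[\partial_tV_t(z^{t-1};\boldsymbol L+\boldsymbol u+\boldsymbol e_j)-\partial_tV_t(z^{t-1};\boldsymbol L+\boldsymbol u+\boldsymbol e_i)\Big].$$
This is nonnegative by (1) and the claim. Hence $Q_k\ge V_{t-1}(z^{t-1};\boldsymbol L)$ for every $k$, with equality for the leaders.

Finally, fix the seed of the strategy and put $S_t=\sum_{\boldsymbol\ell^t}V_t(z^t;\boldsymbol L_t)$. We have shown that $S_t\ge S_{t-1}$, with equality if the strategy always picks a leader. The number $S_0=V_0(\boldsymbol 0)$ does not depend on the strategy, and $S_T$ is $\overline{\mathbb E}F$ given the seed. Averaging over the seed proves the first statement. The second follows from Section 2.2. $\square$

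### 3.1. The sequence of losses

**Corollary 3.** *Let $\omega$ be permutation invariant, with a finite or infinite horizon. For any $\boldsymbol P$ over binary losses, a run of FL and a run of $\omega$, each on losses distributed according to $\boldsymbol P$, can be coupled so that almost surely*
$$z_t^{\rm fl}\le z_t^\omega\quad\text{for all }t.$$

**Proof.** A nondecreasing function of $z^T$ which does not depend on $\boldsymbol L$ is regular. By Theorem 1, every such function has no larger expectation under FL than under $\omega$. Strassen's theorem [15] says that two laws on a finite partially ordered set with this property have an almost surely ordered coupling. For an infinite horizon, take a weak limit point, on the compact space $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$, of couplings ordered in the first $T$ coordinates. $\square$

The two runs in general see different data with the same law. The corollary implies that FL stochastically minimizes the cumulative loss, every discounted loss, and the longest run of mistakes. It also stochastically maximizes the time of the $n$-th mistake, for every $n$.

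### 3.2. The regret

**Corollary 4.** *Let $\varphi$ be nondecreasing and convex. For any $\boldsymbol P$ over binary losses and any permutation invariant $\omega$,*
$$\mathbb E_{\boldsymbol P}\,\varphi(R_T^{\rm fl})\le\mathbb E_{\boldsymbol P}\,\varphi(R_T^\omega).$$
*Moreover, with the infimum taken over all strategies,*
$$\sup_{\boldsymbol P}\mathbb E_{\boldsymbol P}\,\varphi(R_T^{\rm fl})=\inf_\omega\sup_{\boldsymbol P}\mathbb E_{\boldsymbol P}\,\varphi(R_T^\omega).$$

**Proof.** Take $F=\varphi(\sum_sz_s-\min_kL_k)$. With $y=\sum_{s\ne t}z_s$,
$$\partial_tF=\varphi(y+1-\min_kL_k)-\varphi(y-\min_kL_k).$$
This is a nonnegative, nondecreasing function of the Schur-convex quantity $-\min_kL_k$. So $F$ is regular, and Theorem 1 gives the first statement. For an arbitrary $\omega$ it gives
$$\mathbb E_{\boldsymbol P}\,\varphi(R_T^{\rm fl})\le\overline{\mathbb E}\,\varphi(R_T^\omega)\le\max_\sigma\mathbb E_{\sigma(\boldsymbol P)}\,\varphi(R_T^\omega),$$
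which implies the second. $\square$

The choice $\varphi(r)=r$ recovers the result of [1] on the expected regret. Other choices show that, among permutation invariant strategies, FL minimizes $\mathbb E e^{\lambda R_T}$ for every $\lambda>0$. It also minimizes the conditional value at risk $\min_c\{c+\mathbb E(R_T-c)_+/\delta\}$ [16] at every level $\delta$. When $P_1=\dots=P_K$, all strategies have the same expected regret, and $\varphi(r)=(r+T)_+^2$ shows that the regret of FL has the least variance.

Among penalties on the positive part of the regret, the class in Corollary 4 cannot be enlarged.

**Proposition 5.** *Let $\varphi:\{0,1,\dots\}\to\mathbb R$. FL minimizes $\mathbb E_{\boldsymbol P}\,\varphi((R_T)_+)$ among permutation invariant strategies for all $K$, $T$ and $\boldsymbol P$ if and only if $\varphi$ is nondecreasing and convex.*

**Proof.** Sufficiency follows from Corollary 4. For necessity take $K=2$.

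Let $\mu_1=\mu_2=\frac12$, $r\ge1$ and $T=2r$. With positive probability, exactly one expert errs in each of the first $2r-1$ trials, and it is the one FL follows. The regret is then $r$, and the leader is unique. On this event, following the leader in the last trial leaves the regret at $r$. Following the other expert gives $r-1,r,r+1$ with probabilities $\frac14,\frac12,\frac14$. Optimality of FL therefore forces $\varphi(r-1)+\varphi(r+1)\ge2\varphi(r)$.

Now let $(\mu_1,\mu_2)=(0,1)$ and $T=2$. The regret of FL is uniform on $\{0,1\}$, while following each expert once, in random order, gives regret $1$. Hence $\varphi(1)\ge\varphi(0)$, and by convexity $\varphi$ is nondecreasing. $\square$

Corollary 4 has no analogue for the random pseudo-regret $\sum_t(\mu_{I_t}-\min_k\mu_k)$. For $K=T=2$ and $0<\mu_1<\mu_2<1$, following each expert once makes it equal to $\mu_2-\mu_1$. Under FL it can be twice as large.

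## 4. The tail of the regret

By Proposition 5, FL need not minimize an individual tail probability of the regret. We now show that it still attains the best possible tail exponent, and we compute that exponent.

Assume $0<\mu_1<\mu_2\le\dots\le\mu_K<1$, and keep the notation $\theta_k,\psi,\Psi$. Let $\bar\theta_m$ be the average of $\theta_1,\dots,\theta_m$, and put
$$\Lambda_m(\lambda)=\psi\Big(\bar\theta_m-\frac\lambda m+\lambda\Big)+(m-1)\,\psi\Big(\bar\theta_m-\frac\lambda m\Big)-\sum_{k\le m}\psi(\theta_k).$$
Then $\Lambda_1\equiv0$. For $m\ge2$, strict convexity of $\psi$ shows that $\Lambda_m(0)<0$ and that $\Lambda_m$ is strictly increasing on $[0,\infty)$. It is also unbounded, so it has a unique positive root $\lambda_m$. Define
$$\lambda^*=\min_{2\le m\le K}\lambda_m.$$
The index $m$ corresponds to the scenario in which the $m$ best experts stay level for a long time, while the one being followed errs unusually often.

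**Theorem 6.** *There is a constant $C$, depending only on $\boldsymbol P$, such that for every $r\ge1$ and every permutation invariant $\omega$,*
$$\mathbb P\Big(\sup_tR_t^\omega\ge r\Big)\ge e^{-\lambda^*(r+1)},\qquad\mathbb P\Big(\sup_tR_t^{\rm fl}\ge r\Big)\le e^{-\lambda^*r+C\sqrt r}.$$

Thus the best regret bound that holds at all times with probability $1-\delta$ is
$$\frac{\log(1/\delta)}{\lambda^*}+O\big(\sqrt{\log(1/\delta)}\big)\qquad(\delta\to0).$$
FL attains it, and tuning the strategy to $\delta$ and to the unordered means does not improve it. The proof uses the following lemma, proved in Appendix A.

**Lemma 7.** *Let $\lambda\ge0$, and let $\boldsymbol v\prec\boldsymbol\theta-\lambda\boldsymbol e_1$ be nondecreasing. Then*
$$\Psi(\boldsymbol v+\lambda\boldsymbol e_1)\le\Psi(\boldsymbol\theta)+\max_{1\le m\le K}\Lambda_m(\lambda).$$

**Proof of Theorem 6.** Write $\lambda=\lambda^*$.

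*Lower bound.* We use an exponential change of measure. Choose $m$ with $\lambda_m=\lambda$. Let $\mathbb P_m$ be the law of the losses when the first $m$ distributions are permuted uniformly at random. The regret process of $\omega$ has the same law under $\mathbb P_m$ as under $\boldsymbol P$. It therefore suffices to prove the bound under $\mathbb P_m$ for each fixed seed. Put
$$X_t=\sum_{s\le t}z_s-\frac1m\sum_{k\le m}L_{t,k},$$
so that $X_t\le R_t$.

Define $\zeta_k=\bar\theta_m-\lambda/m$ for $k\le m$, and $\zeta_k=\theta_k$ for $k>m$. Let $\mathbb Q$ be the law under which, given the past, the coordinates of $\boldsymbol\ell_s$ are independent Bernoulli variables with log-odds $\boldsymbol\zeta+\lambda\boldsymbol e_{I_s}$. Since $\zeta_1$ is the smallest coordinate of $\boldsymbol\zeta$ and $\psi$ is convex, every $k$ satisfies
$$\Psi(\boldsymbol\zeta+\lambda\boldsymbol e_k)\ge\Psi(\boldsymbol\zeta+\lambda\boldsymbol e_1)=\Psi(\boldsymbol\theta)+\Lambda_m(\lambda)=\Psi(\boldsymbol\theta).$$
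Applying Jensen's inequality to the average over permutations, and then this bound, we get
$$e^{\lambda X_t}\,\mathbb P_m(\boldsymbol\ell^t)\ge\prod_{s\le t}e^{(\boldsymbol\zeta+\lambda\boldsymbol e_{I_s})\cdot\boldsymbol\ell_s-\Psi(\boldsymbol\theta)}\ge\mathbb Q(\boldsymbol\ell^t).\tag{4}$$

The increments of $X_t$ lie in $[-1,1]$. Under $\mathbb Q$ their conditional means are at least
$$\Big(1-\frac1m\Big)\big(\psi'(\zeta_1+\lambda)-\psi'(\zeta_1)\big)>0.$$
Hence $\tau=\min\{t:X_t\ge r\}$ is finite $\mathbb Q$-almost surely, and $X_\tau\le r+1$. Summing (4) over all sequences stopped at $\tau$ gives $\mathbb P_m(\tau<\infty)\ge e^{-\lambda(r+1)}$.

*Upper bound.* Let $\boldsymbol\eta=\boldsymbol\theta-\lambda\boldsymbol e_1$, which is nondecreasing, and let $\Pi$ be the convex hull of its permutations. Fix the seed of FL. By (2) and the rearrangement inequality, $h(\boldsymbol L)\le e^{\boldsymbol\theta\cdot\boldsymbol L^\uparrow-T\Psi(\boldsymbol\theta)}$. Thus
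$$\overline{\mathbb E}\,e^{\lambda R_T}\le e^{-T\Psi(\boldsymbol\theta)}\sum_{\boldsymbol\ell^T}\exp\Big(\lambda\sum_{t\le T}z_t+\boldsymbol\eta\cdot\boldsymbol L_T^\uparrow\Big).\tag{5}$$

We smooth the function $\boldsymbol\eta\cdot\boldsymbol L^\uparrow=\max_{\boldsymbol v\in\Pi}\boldsymbol v\cdot\boldsymbol L$ in the standard way [17]. For $a>0$ let
$$f(\boldsymbol L)=\max_{\boldsymbol v\in\Pi}\Big(\boldsymbol v\cdot\boldsymbol L-\frac a2\|\boldsymbol v\|^2\Big),$$
and let $\boldsymbol v(\boldsymbol L)$ be the unique maximizer. Then $f(\boldsymbol 0)\le0$ and $\boldsymbol\eta\cdot\boldsymbol L^\uparrow\le f(\boldsymbol L)+\frac a2\|\boldsymbol\eta\|^2$. Strong concavity of the maximized function gives, for binary $\boldsymbol\ell$,
$$f(\boldsymbol L+\boldsymbol\ell)\le f(\boldsymbol L)+\boldsymbol v(\boldsymbol L)\cdot\boldsymbol\ell+\frac K{2a}.$$

If $L_i\le L_j$, then $v_i(\boldsymbol L)\le v_j(\boldsymbol L)$, since otherwise exchanging these coordinates would give a second point at least as good. So a leader $i$ has the smallest coordinate of $\boldsymbol v(\boldsymbol L)$. Also $\boldsymbol v(\boldsymbol L)\prec\boldsymbol\eta$, and $\Lambda_m(\lambda^*)\le0$ for every $m$. By Lemma 7,
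$$\sum_{\boldsymbol\ell}e^{\lambda\ell_i+f(\boldsymbol L+\boldsymbol\ell)}\le e^{f(\boldsymbol L)+K/(2a)+\Psi(\boldsymbol v(\boldsymbol L)+\lambda\boldsymbol e_i)}\le e^{f(\boldsymbol L)+K/(2a)+\Psi(\boldsymbol\theta)}.$$
Apply this $T$ times in (5), take $a=\sqrt{KT}/\|\boldsymbol\eta\|$, and average over the seed. The result is
$$\mathbb E\,e^{\lambda R_T^{\rm fl}}\le e^{a\|\boldsymbol\eta\|^2/2+KT/(2a)}=e^{\|\boldsymbol\eta\|\sqrt{KT}}.\tag{6}$$

With binary losses, $\min_kL_{t,k}$ grows in each trial by the smallest loss among the leaders. Hence $R_t^{\rm fl}$ is nondecreasing, and it does not change in a trial with a unique leader. Let $\Delta=\mu_2-\mu_1$. By Hoeffding's inequality, expert 1 fails to be the unique leader after $t$ trials with probability at most $Ke^{-t\Delta^2/2}$. Together with (6) and Markov's inequality, this gives
$$\mathbb P\Big(\sup_tR_t^{\rm fl}\ge r\Big)\le e^{-\lambda r+\|\boldsymbol\eta\|\sqrt{KT}}+K\sum_{t\ge T}e^{-t\Delta^2/2}.$$
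Taking $T=\lceil2\lambda r/\Delta^2\rceil$ finishes the proof. $\square$

**Example.** Substitution shows that $\lambda_2=\theta_2-\theta_1$. Now suppose $\mu_2=\mu_3\le\frac12$, and put $x=e^{\theta_2}\le1$ and $q=e^{-\lambda_2/3}<1$. Then $\Lambda_3(\lambda_2)$ has the sign of
$$(1+x/q)(1+xq^2)^2-(1+xq^3)(1+x)^2=x(1-q)^3(1+q)(1/q-x),$$
which is positive. So $\lambda_3<\lambda_2$. Adding an expert no better than the runner-up can therefore change the coefficient of $\log(1/\delta)$ itself.

## 5. Exponential family model

Let $P_\theta(dx)=e^{\theta x-\psi(\theta)}\nu(dx)$ be a one-dimensional exponential family whose parameter space has nonempty interior. In this section $\psi$ denotes its cumulant function. FL is optimal in expectation for every such family [1, Theorem 6].

If $\nu$ has two support points, the family is an affine image of the Bernoulli family, and Corollary 3 applies. For nonnegative losses, these are the only nondegenerate families in which its conclusion holds.

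**Theorem 8.** *Suppose the support of $\nu$ has at least three points, and is either bounded or unbounded above. Then for $K=2$ there are parameters $\theta_1,\theta_2$, thresholds $c,M$, and a permutation invariant strategy $\omega$ such that*
$$\mathbb P(z_2^\omega>c,\ z_3^\omega\ge M)<\mathbb P(z_2^{\rm fl}>c,\ z_3^{\rm fl}\ge M).$$

The proof is in Appendix B, and $\omega$ is the hedge described in the introduction. The theorem covers the Gaussian, Poisson, gamma and geometric families, and binomial families other than the Bernoulli family. It also shows that Corollary 3 is not a formal consequence of optimality in each trial.

For two experts, optimality of the cumulative loss survives.

**Theorem 9.** *Let $K=2$ and $\boldsymbol P=(P_{\theta_1},P_{\theta_2})$. For any permutation invariant $\omega$ and any bounded nondecreasing $\varphi$,*
$$\mathbb E\,\varphi\Big(\sum_{t\le T}z_t^{\rm fl}\Big)\le\mathbb E\,\varphi\Big(\sum_{t\le T}z_t^\omega\Big).$$

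**Proof.** We adapt the recursion of [6,8] to full information. Write $\theta_1=\theta-s$ and $\theta_2=\theta+s$, where we may assume $s\ge0$. Relative to i.i.d. losses from $P_\theta$, the density of $\overline{\mathbb P}$ is a constant times $\cosh(s(L_{T,2}-L_{T,1}))$.

Let $D$ denote the current value of $L_2-L_1$, and $y$ the learner's cumulative loss. With $a,b$ independent draws from $P_\theta$, following expert 1 or expert 2 corresponds to the operators
$$A_1g(D,y)=\mathbb E\,g(D+b-a,y+a),\qquad A_2g(D,y)=\mathbb E\,g(D+b-a,y+b).$$
Both are convolutions, so they commute. Up to a constant factor, the optimal cost with $n$ trials left is given by
$$W_0=\cosh(sD)\varphi(y),\qquad W_n=\min(A_1W_{n-1},A_2W_{n-1}).$$
By induction each $W_n$ is even in $D$, so $G_n=A_2W_{n-1}-A_1W_{n-1}$ is odd in $D$.

We show that $G_n$ is nondecreasing in $D$. This holds for
$$G_1=\sinh(sD)\,\mathbb E\big[\sinh(s(b-a))\,(\varphi(y+b)-\varphi(y+a))\big],$$
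because the expectation is nonnegative. Next, $W_n=A_2W_{n-1}-(G_n)_+=A_1W_{n-1}-(-G_n)_+$. Commutativity gives
$$G_{n+1}=A_1(G_n)_+-A_2(-G_n)_+,$$
which is nondecreasing in $D$ whenever $G_n$ is.

Thus $G_n\ge0$ for $D\ge0$, and $G_n\le0$ for $D\le0$. Following a leader therefore always attains the minimum in $W_n$. $\square$

## 6. Dependent experts and rankings

We return to binary losses and extend Theorem 1 in two directions.

First, let the loss vectors be i.i.d. over trials, with a joint law of the form
$$P(\boldsymbol\ell)=g(|\boldsymbol\ell|)\,e^{\boldsymbol\theta\cdot\boldsymbol\ell},\qquad|\boldsymbol\ell|=\sum_k\ell_k,\quad g\ge0,\tag{7}$$
or a limit of such laws. This class contains independent experts, the multinomial model of [1, Section 6], and every joint law when $K=2$. It also contains the Rasch model [18], in which each trial has a random difficulty that is added to the log-odds of all experts. As before, $\overline{\mathbb E}$ averages over relabelings of the experts.

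Second, let the learner announce a ranking $\pi_t\in S_K$, with outcome $\boldsymbol z_t=\pi_t(\boldsymbol\ell_t)$. FL ranks the experts by increasing cumulative loss, breaking ties uniformly. For positions $p<q$ and a binary vector $\boldsymbol u$ with $u_p=u_q=0$, let $\partial_t^{p,q,\boldsymbol u}F$ be the value of $F$ at $\boldsymbol z_t=\boldsymbol u+\boldsymbol e_p$ minus its value at $\boldsymbol z_t=\boldsymbol u+\boldsymbol e_q$. This is the cost of moving an error up the ranking. A criterion $F(\boldsymbol z_1,\dots,\boldsymbol z_T;\boldsymbol L)$, symmetric in $\boldsymbol L$, is *regular* if all these differences are nonnegative and Schur-convex in $\boldsymbol L$.

**Theorem 10.** *In the model (7), FL minimizes $\overline{\mathbb E}\,F(\boldsymbol z_1,\dots,\boldsymbol z_T;\boldsymbol L_T)$ over all ranking strategies, for every regular $F$.*

The proof is in Appendix C.

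As an application, fix weights $c_1\ge\dots\ge c_K$ and charge the learner $\boldsymbol c\cdot\boldsymbol z_t$ in trial $t$. Choosing one expert, or any fixed number of experts, is a special case. The best fixed ranking has loss $\boldsymbol c\cdot\boldsymbol L_T^\uparrow$, which is symmetric and concave in $\boldsymbol L_T$. The proofs of Corollaries 3 and 4 therefore apply with this quantity in place of $\min_kL_{T,k}$, and both corollaries hold in this setting.

## 7. Conclusions and open problems

For binary losses, the optimality of FL found in [1] holds for the entire distribution of its losses. One strategy is the best permutation invariant strategy for every nondecreasing function of the loss sequence and every nondecreasing convex function of the regret. It also has the optimal tail exponent $\lambda^*$. Among exponential families of nonnegative losses, the first of these properties characterizes the two-point families.

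**Open problems.** We have not determined whether Theorem 9 holds for $K\ge3$, even for Gaussian losses. Theorem 8 leaves out supports that are bounded above and unbounded below.

For arbitrary distributions on $[0,1]$, the binarization of [1] does not extend Corollary 4. Take $K=T=2$ and $\varphi(r)=(r-1)_+$. Following each expert once always costs zero. On the constant losses $(0,0.9)$, however, FL run on binarized losses has regret $1.8$ with positive probability. The minimax strategy for convex functions of the regret with $[0,1]$ losses remains unknown.

## Appendix A. Proof of Lemma 7

Let $\boldsymbol\eta=\boldsymbol\theta-\lambda\boldsymbol e_1$ and $S_n(\boldsymbol v)=\sum_{k\le n}v_k$. The vectors in question form the polytope
$$v_1\le\dots\le v_K,\qquad S_n(\boldsymbol v)\ge S_n(\boldsymbol\eta)\ \ (n<K),\qquad S_K(\boldsymbol v)=S_K(\boldsymbol\eta).$$
Since $\Psi$ is convex, we may assume that $\boldsymbol v$ is an extreme point. Let $m\ge1$ be the least index with $S_m(\boldsymbol v)=S_m(\boldsymbol\eta)$. The average of $v_1,\dots,v_m$ is then $\bar v=\bar\theta_m-\lambda/m$.

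We claim that $v_1=\dots=v_m$. Suppose not, so that $m\ge2$. The partial sum constraints with $n<m$ are strict. If $m<K$, the constraints at $m-1$, $m$ and $m+1$ give
$$v_m<\eta_m\le\eta_{m+1}\le v_{m+1}.$$
Hence replacing $v_k$ by $v_k\pm\epsilon(v_k-\bar v)$ for all $k\le m$ keeps the vector in the polytope for small $\epsilon$. This contradicts extremality, and the claim follows.

The remaining coordinates satisfy $(v_{m+1},\dots,v_K)\prec(\theta_{m+1},\dots,\theta_K)$, so $\sum_{k>m}\psi(v_k)\le\sum_{k>m}\psi(\theta_k)$. Therefore $\Psi(\boldsymbol v+\lambda\boldsymbol e_1)\le\Psi(\boldsymbol\theta)+\Lambda_m(\lambda)$. $\square$

## Appendix B. Proof of Theorem 8

Take interior parameters $\theta_1=\theta-s$ and $\theta_2=\theta+s$ with $s>0$, and put
$$\kappa=\frac{\psi(\theta_2)-\psi(\theta_1)}{2s}.$$
Let $d=|\ell_{1,1}-\ell_{1,2}|$. The strategy $\omega$ plays as FL, except that in trial 2 it follows the trailing expert when $0<d\le d_0$. The constant $d_0$ is chosen below.

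Let $D$ be the absolute difference of the cumulative losses after two trials. Let $z$ be the loss of the leader followed in trial 3. Consider the joint density under $\overline{\mathbb P}$ of the first four losses and $z$, relative to five independent draws from $P_\theta$. According to whether that leader has parameter $\theta_1$ or $\theta_2$, we get two terms, and the density is proportional to
$$e^{s(D-z)-\psi(\theta_1)}+e^{-s(D-z)-\psi(\theta_2)}\ \propto\ \cosh(s(D+\kappa-z)).$$

Let $a$ and $b$ be the losses in trial 2 of the leading and the trailing expert, and put $w=a-b$. Then $D=|d-w|$. The difference of the two probabilities, FL minus $\omega$, is a positive multiple of
$$\mathbb E_\theta\Big[\mathbf 1\{0<d\le d_0,\ z\ge M\}\,\big(\mathbf 1\{a>c\}-\mathbf 1\{b>c\}\big)\cosh\big(s(|d-w|+\kappa-z)\big)\Big].$$
Exchange $a$ and $b$ on the event $b>c\ge a$, and use the formula for a difference of hyperbolic cosines. The expression becomes $2J$, where
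$$J=\mathbb E_\theta\Big[\mathbf 1\{0<d\le d_0,\ b\le c<a,\ z\ge M\}\,\sinh\big(s(z-\kappa-\max(d,w))\big)\sinh\big(s\min(d,w)\big)\Big].$$
Here $d,a,b,z$ are independent. It remains to choose the constants so that $J>0$.

*Support unbounded above.* Fix $\theta$ and $s$. Choose $c$ and $d_0$ so that the event $\{0<d\le d_0,\ b\le c<a\}$ has positive probability. For fixed $z\ge M$, the expectation over $d,a,b$ has the form $Ae^{sz}-Be^{-sz}$. The constants $A$ and $B$ are finite, positive and independent of $M$. Hence $J>0$ for large $M$.

*Bounded support.* Let $\alpha$ and $\beta$ be the endpoints of the support, and let $v\in(\alpha,\beta)$ be a support point. Choose $\epsilon>0$ with $\alpha+2\epsilon<v<\beta-4\epsilon$, and set
$$s=1,\qquad c=v-2\epsilon,\qquad d_0=v+\epsilon-\alpha,\qquad M=\beta-\epsilon.$$
The events $0<d\le d_0$, $b\le c$ and $z\ge M$ have positive probability. As $\theta\to-\infty$ we have $\kappa\le\psi'(\theta+1)\to\alpha$, so we may assume $\kappa\le\alpha+\epsilon$. On the event in the definition of $J$:

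- If $a\le v+\epsilon$, then $\max(d,w)\le d_0$, so $z-\kappa-\max(d,w)\ge\epsilon$ and the integrand is positive.
- If in addition $a>v-\epsilon$, then $w>\epsilon$, and the integrand is at least $c_1\sinh d$, where $c_1=\sinh^2\epsilon/\sinh d_0$.
- If $a>v+\epsilon$, the integrand is at least $-\sinh(\beta-\alpha)\sinh d$.

Thus $J$ is at least a positive multiple of
$$c_1\,P_\theta(v-\epsilon<a\le v+\epsilon)-\sinh(\beta-\alpha)\,P_\theta(a>v+\epsilon).$$
Since $v$ is a support point, the ratio of the second probability to the first is $O(e^{\theta\epsilon/2})$ as $\theta\to-\infty$. Hence $J>0$ for sufficiently negative $\theta$. $\square$

## Appendix C. Proof of Theorem 10

By continuity, assume that $P$ has the form (7). Then $\overline{\mathbb P}(\boldsymbol\ell^T)=h(\boldsymbol L_T)\prod_tg(|\boldsymbol\ell_t|)$, where now $h(\boldsymbol L)=\frac1{K!}\sum_\sigma e^{\sigma(\boldsymbol\theta)\cdot\boldsymbol L}$. Put $V_T=hF$. Given $V_t$ and $\boldsymbol z^{t-1}$, define
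$$Q(\boldsymbol x)=\sum_{\boldsymbol a\in\{0,1\}^K}g(|\boldsymbol a|)\,V_t(\boldsymbol z^{t-1},\boldsymbol a;\boldsymbol x+\boldsymbol a),\qquad V_{t-1}(\boldsymbol z^{t-1};\boldsymbol L)=Q(\boldsymbol L^\uparrow).$$
Every $\partial_s^{p,q,\boldsymbol u}V_T=h\,\partial_s^{p,q,\boldsymbol u}F$ is Schur-convex. By Lemma 2 and backward induction, so is every $\partial_s^{p,q,\boldsymbol u}V_t$ with $s\le t$.

Since $V_t$ is symmetric in its last argument, any ranking $\pi$ satisfies
$$\sum_{\boldsymbol\ell}g(|\boldsymbol\ell|)\,V_t(\boldsymbol z^{t-1},\pi(\boldsymbol\ell);\boldsymbol L+\boldsymbol\ell)=Q(\pi(\boldsymbol L)).$$
Suppose $p<q$ and $x_p>x_q$, and let $\boldsymbol x'$ be $\boldsymbol x$ with these two entries exchanged. Exchange $a_p$ and $a_q$ in the sum defining $Q(\boldsymbol x')$. Writing $D_{\boldsymbol u}=\partial_t^{p,q,\boldsymbol u}V_t$, we obtain
$$Q(\boldsymbol x)-Q(\boldsymbol x')=\sum_{\boldsymbol u:\,u_p=u_q=0}g(|\boldsymbol u|+1)\big[D_{\boldsymbol u}(\boldsymbol x+\boldsymbol u+\boldsymbol e_p)-D_{\boldsymbol u}(\boldsymbol x+\boldsymbol u+\boldsymbol e_q)\big].$$
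This is nonnegative by (1). Sorting by such exchanges gives $Q(\pi(\boldsymbol L))\ge Q(\boldsymbol L^\uparrow)$, with equality for the ranking of FL.

For a fixed seed, the sums
$$\sum_{\boldsymbol\ell^t}V_t(\boldsymbol z^t;\boldsymbol L_t)\prod_{s\le t}g(|\boldsymbol\ell_s|)$$
are therefore nondecreasing in $t$, and constant for FL. They start at $V_0(\boldsymbol 0)$ and end at $\overline{\mathbb E}F$ given the seed. Averaging over the seed finishes the proof. $\square$
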